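# Impossibility Theorems for Certifying Robustness from Exact Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing with noise of size $\sigma$ certifies an $\ell_\infty$ radius of order $\sigma/\sqrt d$ in dimension $d$. The known proofs that this cannot be improved assume that the certificate uses only label probabilities under the smoothing noise. Several works propose to escape them by measuring more, such as derivatives or probabilities under other noises. We determine what such measurements can achieve.

Suppose that a deterministic certifier learns the exact values of $\binom{d+k}{k}$ adaptively chosen linear statistics of a classifier with values in $[\eta,1-\eta]$. We show that the largest certifiable radius, over all statistics and all additive noises, is $\Theta\big(\sigma\sqrt{(k+\log(1/\eta))/d}\big)$, up to radii of order $\sigma$. For fixed $\eta$, polynomially many statistics therefore leave the barrier in place, and a radius of order $\sigma$ takes exponentially many. For Gaussian noise we find the exact constant: $d^\alpha$ arbitrary statistics asymptotically reach no farther than the derivatives of order at most $\alpha$. Random statistics and input-dependent noise obey the same barrier up to a factor $\sqrt{\log d}$.

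## 1 Introduction

Randomized smoothing proves that a prediction cannot be changed by a small perturbation of the input (Lecuyer et al., 2019; Cohen et al., 2019). It averages a base classifier over noise, and its guarantee requires no knowledge of how that classifier is built. Its certificates come in two kinds. The first uses only the label probabilities under the smoothing noise. The second collects further statistics, such as derivatives of the smoothed classifier (Mohapatra et al., 2020; Levine et al., 2020) or label probabilities under additional noises (Li et al., 2022; Ettedgui et al., 2022).

Certificates of the first kind have an $\ell_\infty$ radius that decays as $d^{-1/2}$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Yang et al. name additional information about the base classifier as a possible way around this barrier. Li et al. ask whether additional information can remove it, and what information is needed. They remove it for classifiers that make no errors on a large ball. Ettedgui et al. argue that the barrier is a byproduct of current certificates, and approximate the best possible certificate using exponentially many noises. It has remained open whether a moderate number of well-chosen statistics, perhaps with well-chosen noise, would do.

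We show that it would not, and we find the optimal tradeoff between the number of statistics and the radius. Our starting point is the argument of Bilodeau et al. (2024) against feature attribution. They prescribe a model's behaviour near an example, then adjust the model elsewhere until its attribution takes a chosen value exactly. The statistics in a robustness certificate are also linear summaries used to answer a local question. We therefore plant an adversarial example and then adjust the classifier until **every measured statistic returns exactly to its original value**.

Two difficulties are new here: (a) the adjustment must restore up to exponentially many statistics while keeping the classifier in $[0,1]$, and (b) the noise is arbitrary, so it may be dependent, singular or heavy-tailed. Because the statistics are matched exactly, the conclusion holds even if each is estimated from infinitely many samples.

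## 2 Problem Framework

### 2.1 The Property to Certify: Robustness After Smoothing

A *classifier* is a Borel function $f:\mathbb R^d\to[0,1]$, giving the probability of the label to be certified. It is *hard* if it takes values in $\{0,1\}$. A *smoothing scheme* is a Markov kernel $(\nu_x)$ on $\mathbb R^d$. The scheme is *additive* if $\nu_x$ is the law of $x+Z$ for a fixed random vector $Z$. The *score* of $f$ is
$$S_f(x)=\int f\,d\nu_x .$$
Given an input $x$ and a radius $r$, we call $f$ *fragile* if $S_f(x')<1/2$ for some $x'$ within distance $r$ of $x$. Distances are in $\ell_\infty$ unless stated otherwise.

### 2.2 Certification as Hypothesis Testing

A *statistic* is a finite signed Borel measure $\varphi$, with value $\varphi(f)=\int f\,d\varphi$. Examples include the label probability under any noise at any centre, any partial derivative of a Gaussian-smoothed classifier, and the value of $f$ at a point.

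An *$m$-certifier* chooses $m$ statistics in turn, each depending on the earlier values. It sees the values exactly, and then certifies or declines. Its computation is unrestricted, subject to measurability. It is *deterministic* if it uses no randomness in choosing the statistics.

We use the testing formulation of Bilodeau et al. The null class $\mathcal F^{(0)}$ consists of classifiers that we would like to certify, and $\mathcal F^{(1)}$ consists of all fragile classifiers. Define
$$\mathrm{Spec}=\inf_{f\in\mathcal F^{(0)}}\mathbb P(\text{certify } f),\qquad \mathrm{Sens}=\inf_{f\in\mathcal F^{(1)}}\mathbb P(\text{decline } f).$$
A certifier that ignores $f$ has $\mathrm{Spec}+\mathrm{Sens}=1$. A certifier is *sound* if $\mathrm{Sens}=1$.

### 2.3 Notation

We write $\varphi=\varphi^+-\varphi^-$ for the Jordan decomposition, $|\varphi|=\varphi^++\varphi^-$, and $\|\varphi\|=|\varphi|(\mathbb R^d)$. The standard Gaussian measure is $\gamma$, and $\zeta$ is a standard normal variable with distribution function $\Phi$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

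## 3 Impossibility Theorems

Our main finding is that **no additive noise and no polynomial number of deterministically chosen statistics can certify more than $O(\sigma/\sqrt d)$ for a classifier bounded away from $0$ and $1$.** We then treat hard classifiers, the exact constant for Gaussian noise, and more general certifiers and schemes.

### 3.1 Assumptions on the Noise and the Classifier

**Assumption 1 (Informal).** Noise that erases the input gives robustness for free, so its size must be limited. We ask only that it usually leave half of the coordinates within $\sigma$ of their values. No moments, symmetry, independence or density are required.

**Assumption 1.** For every $x$, with probability at least $0.99$, a draw $Y\sim\nu_x$ has $|Y_j-x_j|\le\sigma$ for at least $d/2$ indices $j$.

By Markov's inequality, additive $N(0,(\sigma/3)^2I)$ noise satisfies this assumption.

**Assumption 2 (Informal).** A statistic at an extreme value can determine a classifier. For example, a Gaussian score of exactly $1$ forces $f=1$ almost everywhere. Any impossibility result must therefore involve the distance from such extremes. Ours depend on it logarithmically, and Section 3.4 translates them to arbitrary classifiers.

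**Assumption 2.** For some $\eta\in(0,1/4]$, the classifier belongs to $\mathcal F_\eta=\{f:\eta\le f\le1-\eta\}$.

### 3.2 Main Result

**Theorem 3.1.** *Fix an additive scheme satisfying Assumption 1, an input $x$, an integer $k\ge1$ and $\eta\in(0,1/4]$. Suppose that*
$$m\le\binom{d+k}{k}\qquad\text{and}\qquad C\sigma\sqrt{\frac{k+\log(1/\eta)}{d}}\le r\le\sigma. \tag{1}$$
*If $\mathcal F^{(0)}$ contains any member of $\mathcal F_\eta$, then every deterministic $m$-certifier has*
$$\mathrm{Spec}+\mathrm{Sens}\le1 .$$

The null class can be a single classifier, and the statistics can be designed for it. Thus a sound certifier declines *every* member of $\mathcal F_\eta$ at this radius. This includes the constant $1-\eta$, which is robust at all radii.

The radius in (1) has the right order. For an additive scheme $\nu$, let $r_p^*(\nu,m,\eta)$ be the supremum of the $\ell_p$ radii at which some sound deterministic $m$-certifier certifies some $f\in\mathcal F_\eta$.

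**Corollary 3.2.** *Let $p\in[2,\infty]$ and $\eta\in(0,1/4]$. Let $k\ge0$ be the largest integer with $\binom{d+k}{k}\le m$. If $k+\log(1/\eta)\le cd$, then*
$$\sup_\nu r_p^*(\nu,m,\eta)=\Theta\Big(\sigma\,d^{1/p-1/2}\sqrt{k+\log(1/\eta)}\Big),$$
*where the supremum is over additive schemes satisfying Assumption 1. Gaussian noise and the derivatives of order at most $k$ attain this order.*

In particular, an $\ell_\infty$ radius $\Omega(\sigma)$ requires $m=2^{\Omega(d)}$ or $\eta=2^{-\Omega(d)}$.

### 3.3 Proof Sketch of Theorem 3.1

The theorem follows from a construction that we prove in Appendix B.

**Theorem 3.3.** *In the setting of Theorem 3.1, fix $f\in\mathcal F_\eta$ and statistics $\varphi_1,\dots,\varphi_m$. There are a classifier $g\le f+\eta$ and a vector $v\in\{\pm1\}^d$ such that*
$$\varphi_i(g)=\varphi_i(f)\ \text{ for all } i,\qquad S_g(x+rv)\le0.3 .$$

To deduce Theorem 3.1, run the certifier on $f$ and apply Theorem 3.3 to the statistics it chooses. By induction, it chooses the same statistics and sees the same values on $g$. It therefore certifies $f$ and the fragile $g$ with equal probability.

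The construction has three steps.

1. **Make the noise Gaussian.** Shift the input to a random corner $x+rs$ and add the noise. Replace each coordinate by its conditional rank given the preceding ones. After a change of scale this gives a standard Gaussian vector $G$, whatever the noise. We show that $\langle s,G\rangle/\sqrt d$ is still at least of order $r\sqrt d/\sigma$.
2. **Plant the adversarial example.** Lower $f$ where $\langle v,G\rangle$ is large, using a profile whose first $6k$ Gaussian moments vanish. Outside a set of small probability, we can do this so that, for most $v$, no combination of the statistics changes by much.
3. **Restore the statistics.** Hahn–Banach gives a correction of size at most $\eta/2$ that cancels all the changes exactly.

The theorem also applies with several labels, where a statistic has the form $\sum_a\varphi^{(a)}(f_a)$. If $f_1,f_2\ge\eta$, apply it to $f_1$ and the differences $\varphi^{(1)}-\varphi^{(2)}$, and add $f_1-g$ to $f_2$. This preserves all statistics and lowers the score of label 1 to at most $0.3$.

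### 3.4 Results for Hard Classifiers

**Corollary 3.4.** *In the setting of Theorem 3.1, fix statistics $\varphi_1,\dots,\varphi_m$ with span $V$.*

*(a) For every classifier $f$, there is a fragile $g$ with $|\varphi_i(g)-\varphi_i(f)|\le\eta\|\varphi_i\|$ for all $i$.*

*(b) For every classifier $f$, either a fragile $g$ has exactly the same statistics, or some $\varphi\in V$ with $\|\varphi\|=1$ satisfies*
$$\varphi^+(1-f)+\varphi^-(f)<\eta .$$

*(c) Suppose that the noise has a density and the statistics have no atoms. For every bounded $K\subset\mathbb R^d$, there are hard classifiers $f,g$ with exactly the same statistics such that $S_f\ge0.7$ on $K$, while $S_g(x+rv)\le0.3$ for some $v\in\{\pm1\}^d$.*

Part (b) gives a necessary condition for the question of Li et al. To be certified at radius $\Omega(\sigma)$ from $2^{o(d)}$ statistics, a classifier must follow the sign of some combination of them with exponentially small error. Their concentration assumption is of this type, with error zero.

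Part (c) applies directly to the certificates of Ettedgui et al. At $\ell_2$ radius $R\sigma$, with $C\le R\le\sqrt d$, those certificates underestimate the worst score of some hard classifier by at least $0.4$ unless they use $(ed/R^2)^{\Omega(R^2)}$ noises. For $R$ of order $\sqrt d$, exponentially many noises are necessary.

### 3.5 The Exact Constant for Gaussian Noise

Let $\mathcal G_k$ be the set of Borel $g:\mathbb R\to[0,1]$ such that $\mathbb E[g(\zeta)P(\zeta)]=(1-\eta)\,\mathbb EP(\zeta)$ for all polynomials $P$ of degree at most $k$. Define
$$R_k(\eta)=\inf\{t\ge0:\ \mathbb E\,g(\zeta+t)<1/2\ \text{ for some } g\in\mathcal G_k\}.$$
This is a one-dimensional moment problem. By the Neyman–Pearson lemma, $R_0(\eta)=\Phi^{-1}(1-\eta)$, the radius of Cohen et al.

**Theorem 3.5.** *Fix $k\ge0$, $\eta\in(0,1/4]$ and $p\in[2,\infty]$. Let $\nu$ add $N(0,\tau^2I)$ noise. If $d\to\infty$ with*
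$$\binom{d+k}{k}\le m=o\big((d/\log d)^{k+1}\big),$$
*then*
$$r_p^*(\nu,m,\eta)=\big(R_k(\eta)+o(1)\big)\,\tau\,d^{1/p-1/2}.$$

With $m=d^\alpha$ statistics, the limiting constant is thus a step function of $\alpha$ that can change only at integers. For the constant classifier $1-\eta$, no collection of $d^{0.99}$ statistics improves asymptotically on the single label probability. Likewise, no collection of $d^{1.99}$ improves on that probability and its gradient.

### 3.6 Random Statistics and Input-Dependent Noise

A randomized certifier can check whether $f$ has the statistics of one known classifier, so we now take the null class to be a small neighbourhood. Its centre is arbitrary and may be hard.

**Theorem 3.6.** *Fix any scheme satisfying Assumption 1 and $\eta,\varepsilon\in(0,1/4]$. Suppose that*
$$C\sigma\sqrt{\frac{\log(m/(\eta\varepsilon))}{d}}\le r\le\sigma .$$
*In every axis-parallel cube of side at least $C\sigma$, at least three quarters of the inputs $x$, by volume, have the following property. For every classifier $f$, if $\mathcal F^{(0)}$ contains all classifiers uniformly within $\eta$ of $f$, then every randomized $m$-certifier has*
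$$\mathrm{Spec}+\mathrm{Sens}\le1+\varepsilon .$$
*For additive schemes, every input has this property.*

## 4 Matching Guarantees

Two standard devices, Hermite truncation and importance sampling, show that these bounds are attained. In this section the noise is $N(0,\tau^2I)$. Proofs are in Appendix E.

**Proposition 4.1.** *If $S_f$ and $S_g$ have the same derivatives of orders $0,\dots,k$ at $x$, then they differ by at most $4^{-(k+1)}$ on the $\ell_2$ ball of radius $\tau\sqrt{k+1}/8$ around $x$.*

These $\binom{d+k}{k}$ derivatives therefore certify any subset of that ball on which $S_f\ge1/2+4^{-(k+1)}$.

**Proposition 4.2.** *From $m\ge Cde^{2R^2}$ random evaluations of $f$, one can estimate $S_f$ to within $0.1$ on the whole $\ell_2$ ball of radius $R\tau$ around $x$, with probability at least $0.99$.*

For $m\ge d^2$ and large $d$, this reaches an $\ell_\infty$ radius of order $\tau\sqrt{\log m/d}$. The dependence on $m$ in Theorem 3.6 is therefore optimal in this range, and the word "deterministic" cannot be removed from Corollary 3.2 if a small error probability is allowed.

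## 5 Related Literature

Blum et al. (2020), Hayes (2020), Kumar et al. (2020), Yang et al. (2020) and Wu et al. (2021) establish the curse of dimensionality for certificates based on label probabilities under the smoothing noise. The result of Yang et al. also covers input-dependent schemes. We extend the barrier to arbitrary linear statistics and determine its dependence on their number.

Dvijotham et al. (2020) use the full distribution of the classifier's output. Mohapatra et al. (2020) and Levine et al. (2020) obtain better certificates from gradients, and the former show that all derivatives together determine the smoothed classifier. Corollary 3.2 and Theorem 3.5 show that derivatives maximize the certifiable radius over $\mathcal F_\eta$, to the stated accuracy, among all collections of statistics of the same size.

Li et al. (2022) and Ettedgui et al. (2022) are closest to our work. They give sufficient conditions for escaping the barrier: an exactly extreme statistic in the first case, and exponentially many statistics in the second. Corollary 3.4(b) shows that, up to an exponentially small error, one of these two features is necessary.

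The plan of prescribing local behaviour and then restoring a linear summary is taken from Bilodeau et al. (2024). It is related to the fooling functions of information-based complexity (Traub et al., 1988). Hiding a moment-matched profile along a random direction comes from statistical query lower bounds (Diakonikolas et al., 2017), which Bubeck et al. (2019) applied to robust learning. Diakonikolas et al. (2021) construct bounded profiles by duality. Those arguments concern Gaussian data and approximate answers, whereas we need arbitrary noise and exact answers. The conditional rank transform is due to Rosenblatt (1952). Appendix D combines Shannon's random coding argument with the adaptive sensing bound of Arias-Castro et al. (2013).

## 6 Conclusion

We have determined how far linear statistics of a base classifier can extend a randomized smoothing certificate. Each constant increase in the squared $\ell_2$ radius, measured in units of $\sigma^2$, initially costs a polynomial factor in $d$ in the number of deterministic statistics. A dimension-free $\ell_\infty$ radius costs exponentially many.

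Our absolute constants are large, so the results describe scaling rather than numerical limits for a given dataset. They concern certificates that are sound for all measurable classifiers. Certificates that use the structure of a network, or nonlinear quantities not determined by few linear statistics, remain possible routes past the barrier.

## A Proofs of Preliminary Lemmas

We use three standard facts (O'Donnell, 2014).

- **Hypercontractivity.** A polynomial $P$ of degree at most $j$ in independent standard normals, or in uniform signs, satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$.
- **Hermite correlations.** The orthonormal Hermite polynomials satisfy $\mathbb E[\mathrm h_i(\zeta)\mathrm h_j(\zeta')]=\mathbf 1\{i=j\}\rho^j$ for jointly Gaussian standard normals with correlation $\rho$.
- **Moments of signs.** For uniform $s\in\{\pm1\}^d$ and integer $n\ge1$,
$$\mathbb E\Big(\frac1d\sum_is_i\Big)^{2n}\le\frac{(2n-1)!!}{d^n}\le(n/d)^n. \tag{2}$$

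### A.1 Spaces of Statistics

**Lemma A.1.** *Let $V$ be a space of statistics of dimension at most $m$. For a linear functional $\lambda$ on $V$, write $\|\lambda\|=\sup_{\|\varphi\|\le1}|\lambda(\varphi)|$.*

*(a) There is a Borel function $\Delta$ with $|\Delta|\le\|\lambda\|$ and $\varphi(\Delta)=\lambda(\varphi)$ for all $\varphi\in V$.*

*(b) For every probability measure $\mu$ and $M>0$, there is a Borel set $A$ with $\mu(A^c)\le m/M$ on which $|\varphi|\le M\|\varphi\|\,\mu$ for all $\varphi\in V$.*

*(c) If $\lambda$ is random, then $\mathbb E\|\lambda\|^2\le m\sup_{\|\varphi\|\le1}\mathbb E\,\lambda(\varphi)^2$.*

*Proof.* By Auerbach's lemma, $V$ has a basis of unit vectors $\varphi_i$ in which the coefficients of any $\varphi$ have absolute value at most $\|\varphi\|$. Put $\Psi=\sum_i|\varphi_i|$. Then $\Psi$ has mass at most $m$, and $|\varphi|\le\|\varphi\|\Psi$.

For (a), embed $V$ isometrically in $L^1(\Psi)$ and extend $\lambda$ by Hahn–Banach. The extension is represented by an element of $L^\infty(\Psi)$ with the same norm. Choose a version that obeys the bound everywhere.

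For (b), let $A$ be the positive set in a Hahn decomposition of $M\mu-\Psi$. Then $\Psi\le M\mu$ on $A$, and $M\mu(A^c)\le\Psi(A^c)\le m$.

For (c), give $V$ the Euclidean structure of the smallest ellipsoid containing its unit ball. John's theorem (1948) writes the identity as $\sum_lc_l\,\psi_l\otimes\psi_l$, where $\|\psi_l\|=1$, $c_l\ge0$ and $\sum_lc_l=\dim V$. The supremum of $\lambda^2$ over the ellipsoid is $\sum_lc_l\lambda(\psi_l)^2$, and this is at least $\|\lambda\|^2$. Take expectations. ∎

### A.2 A Profile with Vanishing Moments

**Lemma A.2.** *Let $n\ge0$ be an integer, $\eta\in(0,1/4]$ and $t=\sqrt{2\log(16\cdot9^n/\eta^2)}$. There is a Borel $H:\mathbb R\to[-1,\eta/2]$ such that $H=-1$ on $[t,\infty)$, $\mathbb EH(\zeta)^2\le\eta^2$, and $\mathbb E[H(\zeta)P(\zeta)]=0$ for all polynomials $P$ of degree at most $n$.*

*Proof.* Hölder's inequality gives $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$. With hypercontractivity, this yields $\|P\|_2\le3^n\|P\|_1$. Since $\mathbb P(\zeta\ge t)\le\eta^2/(16\cdot9^n)$, Cauchy–Schwarz gives $\mathbb E[|P|\mathbf 1_{\zeta\ge t}]\le(\eta/4)\|P\|_1$. Hence
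$$\big|\mathbb E[P\mathbf 1_{\zeta\ge t}]\big|\le(\eta/2)\,\mathbb E[|P|\mathbf 1_{\zeta<t}].$$
Apply Lemma A.1(a) to the measures $P\mathbf 1_{(-\infty,t)}\,d\gamma$. We obtain $|\Delta|\le\eta/2$ with $\mathbb E[P\Delta\mathbf 1_{\zeta<t}]=\mathbb E[P\mathbf 1_{\zeta\ge t}]$ for all such $P$. Set $H=\Delta$ below $t$ and $H=-1$ elsewhere. Then $\mathbb EH^2\le\eta^2/4+\eta^2/16$. ∎

### A.3 Conditional Ranks Retain the Shift

**Lemma A.3.** *Let $0<r\le\sigma$ and $c_0=1/24000$. Let $(\Omega,Z)$ be random vectors such that, with probability at least $0.99$, at least $d/2$ coordinates of $Z\in\mathbb R^d$ lie in $[-\sigma,\sigma]$. Let $s$ be uniform on $\{\pm1\}^d$ and independent of $(\Omega,Z)$.*

*There are a Gaussian vector $W$, independent of $(\Omega,Z,s)$, and a Borel map $T$ such that $U=T(\Omega,Z+rs+W)$ is uniform on $(0,1)^d$. Moreover, for each of $q=\Phi^{-1}$ and $q(u)=2u-1$,*
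$$\mathbb P\Big(\sum_js_j\,q(U_j)\ge\frac{c_0dr}{\sigma}-32\sqrt d\Big)\ge0.98 .$$

*Proof.* Take $W$ centred and isotropic, with positive variance so small that $\mathbb P(\|W\|_\infty>\sigma)\le0.001$. Put $Z'=Z+W$ and $Y'=Z'+rs$.

Let $\pi_j$ be the conditional law of $Z'_j$ given $(\Omega,Y'_{<j})$. Since $W_j$ is independent of $(\Omega,Y'_{<j},Z_j)$, we may take $\pi_j$ to be a convolution with a Gaussian. The conditional distribution function of $Y'_j$ is then
$$F_j(y)=\tfrac12\pi_j(-\infty,y-r]+\tfrac12\pi_j(-\infty,y+r],$$
which is continuous with values in $(0,1)$. Thus $U_j=F_j(Y'_j)$ is uniform and independent of $(\Omega,Y'_{<j})$. The latter determines $U_{<j}$, so $U$ is uniform on $(0,1)^d$.

Set $q_j^\pm=q(F_j(Z'_j\pm r))$. These are functions of $(\Omega,Z',s_{<j})$, and
$$s_j\,q(U_j)=\frac{q_j^+-q_j^-}{2}+s_j\,\frac{q_j^++q_j^-}{2}.$$
The second terms are martingale differences. Each has second moment at most $\frac12\mathbb E[(q_j^+)^2+(q_j^-)^2]=\mathbb E\,q(U_j)^2\le1$. By Chebyshev's inequality, their sum is at least $-32\sqrt d$ except with probability $0.001$.

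Both choices of $q$ have derivative at least $2$. The first term is therefore at least
$$F_j(Z'_j+r)-F_j(Z'_j-r)=\tfrac12\,\pi_j(Z'_j-2r,\,Z'_j+2r]\ \ge 0. \tag{3}$$
Cover $[-2\sigma,2\sigma]$ by $n\le3\sigma/r$ disjoint half-open intervals of length $2r$. Call $j$ *light* if $Z'_j$ lies in one of these intervals whose $\pi_j$-mass is below $1/(1000n)$. Conditioning on $(\Omega,Y'_{<j})$ shows that this has probability at most $0.001$. By Markov's inequality, at most $d/4$ indices are light, except with probability $0.004$.

Except with probability $0.011$, at least $d/2$ indices have $|Z'_j|\le2\sigma$. Outside the exceptional events, at least $d/4$ of these are not light. For each of them, the interval in (3) contains the covering interval of $Z_j'$, so (3) is at least $1/(2000n)\ge r/(6000\sigma)$. The exceptional probabilities sum to less than $0.02$. ∎

## B Proofs for Deterministic Certifiers

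### B.1 Proof of Theorem 3.3

Translate so that $x=0$, and let $V$ be the span of the statistics. Take $H$ and $t$ from Lemma A.2 with $n=6k$.

**Making the noise Gaussian.** Apply Lemma A.3 with $\Omega$ constant. Let $Y=Z+rs$ have law $\mu$, and put $G_j=\Phi^{-1}(U_j)$. Then $G=G(Y+W)$ is standard Gaussian. Since $t=O(\sqrt{k+\log(1/\eta)})$, condition (1) with $C$ large gives
$$\mathbb P\big(\langle s,G\rangle\ge t\sqrt d\big)\ge0.98 . \tag{4}$$

**Planting.** Take $A$ from Lemma A.1(b) with $M=100m$, so that $\mu(A^c)\le0.01$. For $v\in\{\pm1\}^d$, define $H_v(z)=H(\langle v,z\rangle/\sqrt d)$ and
$$h_v(y)=\mathbf 1_A(y)\,\big(f(y)-\eta/2\big)\,\mathbb E_WH_v(G(y+W)).$$
Let $\lambda_v(\varphi)=\varphi(h_v)$. We show that $\|\lambda_v\|\le\eta/2$ for most $v$.

Fix $\varphi\in V$ with $\|\varphi\|\le1$, and let $w$ be the density of $\mathbf 1_A(f-\eta/2)\varphi$ with respect to $\mu$. Then $|w|\le M$ and $\mathbb E|w(Y)|\le1$, so $\mathbb Ew(Y)^2\le M$. Write
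$$a(v)=\lambda_v(\varphi)=\mathbb E[w(Y)H_v(G)],\qquad K(v,v')=\mathbb E[H_v(G)H_{v'}(G)].$$
The Hermite coefficients of $H$ vanish through degree $n$, so $|K(v,v')|\le\eta^2|\langle v,v'\rangle/d|^n$.

Let $v,v'$ be uniform and independent of each other and of $(Y,G)$. Two applications of Cauchy–Schwarz give
$$\begin{aligned}
\mathbb E\,a(v)^2&=\mathbb E\big[w(Y)\,\mathbb E_v[a(v)H_v(G)]\big]\\
&\le\sqrt M\,\big(\mathbb E[a(v)a(v')K(v,v')]\big)^{1/2}\\
&\le\sqrt M\,\big(\mathbb E\,a(v)^2\big)^{1/2}\big(\mathbb EK(v,v')^2\big)^{1/4}.
\end{aligned}$$
By (2), $\mathbb E\,a(v)^2\le M\eta^2(n/d)^{n/2}$. Condition (1) implies $d/k\ge C^2$, and hence $m\le(2ed/k)^k$. Lemma A.1(c) and Markov's inequality now give, for $C$ large,
$$\mathbb P_v\big(\|\lambda_v\|>\eta/2\big)\le400\,m^2(6k/d)^{3k}\le400\,(864e^2k/d)^k\le0.01 .$$

Let $\mathcal E$ be the event that $Y\notin A$ or $\langle s,G\rangle<t\sqrt d$. By (4), $\mathbb P(\mathcal E)\le0.03$. We can therefore fix $v$ with
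$$\|\lambda_v\|\le\eta/2\qquad\text{and}\qquad\mathbb P(\mathcal E\mid s=v)\le0.04 .$$

**Restoring the statistics.** Lemma A.1(a) gives $|\Delta|\le\eta/2$ with $\varphi(\Delta)=\varphi(h_v)$ on $V$. Set
$$g=f+h_v-\Delta .$$
Then $g$ has the same statistics as $f$. Since $-(f-\eta/2)\le h_v\le\eta/2$, we have $0\le g\le f+\eta\le1$. Finally,
$$g(y)\le\eta+\mathbb E_W\Big[\big(f(y)-\eta/2\big)\big(1+\mathbf 1_A(y)H_v(G(y+W))\big)\Big].$$
Given $s=v$, the point $Y$ has law $\nu_{rv}$. At $y=Y$, the expression in square brackets vanishes outside $\mathcal E$ and is always at most $(1-3\eta/2)(1+\eta/2)\le1$. Hence $S_g(rv)\le\eta+0.04<0.3$. ∎

### B.2 Proof of Corollary 3.4

For (a), apply Theorem 3.3 to $\eta+(1-2\eta)f$. This function lies in $\mathcal F_\eta$ and is uniformly within $\eta$ of $f$.

For (b), note that $\varphi^+(1-f)+\varphi^-(f)=\frac12-\varphi(f-\frac12)$ when $\|\varphi\|=1$. If the second alternative fails, the functional $\varphi\mapsto\varphi(f-\frac12)$ has norm at most $\frac12-\eta$ on $V$. Lemma A.1(a) then gives $\frac12+\Delta\in\mathcal F_\eta$ with the same statistics as $f$. Apply Theorem 3.3 to it.

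For (c), we use Lyapunov's convexity theorem: given finitely many atomless finite signed measures, every $[0,1]$-valued function has the same integrals as some indicator. Apply Theorem 3.3 to the constant $1-\eta$. Replace the resulting $g$ by an indicator with the same integrals against $\varphi_1,\dots,\varphi_m$ and $\nu_{x+rv}$.

Since the noise has a density, $x'\mapsto\nu_{x'}$ is uniformly continuous in total variation. Thus $\{\nu_{x'}:x'\in K\}$ has a finite $0.05$-net. Let $f$ be an indicator with the same integrals as $1-\eta$ against this net and the $\varphi_i$. Then $S_f\ge0.75-0.05$ on $K$. ∎

## C Proof of Theorem 3.5

Take $\tau=1$ and $x=0$. The number $R_k(\eta)$ is finite, because $(1-\eta)(1+H)\in\mathcal G_k$ for the profile of Lemma A.2 with $n=k$.

**The radius is attained.** Measure $\int fP\,d\gamma$ for the $\binom{d+k}{k}$ monomials $P$ of degree at most $k$. Certify exactly when these values agree with those of the constant $1-\eta$. Suppose that $g$ is certified, and let $u$ be a Euclidean unit vector. The function $\bar g(a)=\mathbb E[g(Z)\mid\langle u,Z\rangle=a]$ belongs to $\mathcal G_k$. Hence $S_g(tu)=\mathbb E\,\bar g(\zeta+t)\ge1/2$ for $0\le t<R_k(\eta)$. Since $\|\delta\|_2\le d^{1/2-1/p}\|\delta\|_p$, this gives $r_p^*\ge R_k(\eta)d^{1/p-1/2}$.

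**The radius cannot be exceeded.** Fix $t\ge0$ and $g_0\in\mathcal G_k$ with $\mathbb E\,g_0(\zeta+t)<1/2$. In this appendix put $H=g_0/(1-\eta)-1$. Then $H=\sum_{j>k}\alpha_j\mathrm h_j$ with $\sum_j\alpha_j^2\le1$. For $s\in\{\pm1\}^d$, write $H_s(z)=H(\langle s,z\rangle/\sqrt d)$.

Fix $f\in\mathcal F_\eta$, and let $V$ be the span of the statistics that the certifier chooses on $f$. We will find a set $A$ such that, uniformly in $f$ and $V$,
$$\gamma(A^c)=o(1)\qquad\text{and}\qquad\mathbb E_s\sup_{\varphi\in V,\ \|\varphi\|\le1}|\varphi(\mathbf 1_AfH_s)|=o(1). \tag{5}$$

To see that (5) suffices, fix a small $\beta>0$. For large $d$, Lemma A.1(a) gives $s$ and $|\Delta|\le\beta\eta$ such that
$$g=\beta f+(1-\beta)f\,(1+\mathbf 1_AH_s)-\Delta$$
has the same statistics as $f$. We have $0\le f(1+\mathbf 1_AH_s)\le1$ and $0\le\beta f-\Delta\le\beta$, so $g$ is a classifier. On $A$ it is at most $\beta+g_0(\langle s,z\rangle/\sqrt d)$.

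Put $\delta=ts/\sqrt d$. The density of $\nu_\delta$ with respect to $\gamma$ has $L^2$ norm $e^{t^2/2}$. For small $\beta$ and large $d$,
$$S_g(\delta)\le\beta+\mathbb E\,g_0(\zeta+t)+e^{t^2/2}\gamma(A^c)^{1/2}<1/2 .$$
Since $\|\delta\|_p=td^{1/p-1/2}$, and $t$ can be arbitrarily close to $R_k(\eta)$, the theorem follows. We now prove (5). Implied constants depend only on $k$.

**Step 1: Expansion in the signs.** Write $\chi_I(s)=\prod_{i\in I}s_i$ and $H_s=\sum_{I\subseteq[d]}\chi_I(s)\,a_I$. In $L^2(\gamma)$,
$$a_I=\sum_{j>k}\alpha_ja_{I,j},\qquad a_{I,j}(z)=\mathbb E_s\big[\chi_I(s)\,\mathrm h_j(\langle s,z\rangle/\sqrt d)\big].$$
The function $a_{I,j}$ lies in the Hermite space of degree $j$.

Let $O_j$ be the set of indices appearing an odd number of times in $j$ independent uniform draws from $[d]$. Then $(\langle s,s'\rangle/d)^j=\mathbb E[\chi_{O_j}(s)\chi_{O_j}(s')]$, which gives
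$$\langle a_{I,j},a_{I',j}\rangle_{L^2(\gamma)}=\mathbf 1\{I=I'\}\,\mathbb P(O_j=I). \tag{6}$$
Put $J=2k+2$. We claim that
$$\mathbb P(O_j=I)=\begin{cases}O(d^{-(j+|I|)/2}),&j<2J,\\ O(d^{-J}),&j\ge2J.\end{cases} \tag{7}$$
For the first case, $O_j=I$ forces $|I|\le j$, and the draws take at most $(j-|I|)/2$ distinct values outside $I$. For the second, use $\mathbb P(O_j=I)=\mathbb E[\chi_I(s)(\frac1d\sum_is_i)^j]$ and (2) with $n=J$.

We also have $\mathbb P(|O_j|\le k)=O(1/d)$ uniformly over $j>k$. For $j<2J$, this event requires a repeated draw. For $j\ge2J$, sum (7) over the $O(d^k)$ possible sets.

**Step 2: The set $A$.** Split $H_s=L_s+D_s$, where $L_s$ contains the terms with $|I|\le k$. Put $\ell(z)=\mathbb E_sL_s(z)^2$. By (6),
$$\int\ell\,d\gamma=\sum_{j>k}\alpha_j^2\,\mathbb P(|O_j|\le k)=O(1/d).$$
Take the set from Lemma A.1(b) with $\mu=\gamma$ and $M=d^{k+1}$, and let $A$ be its intersection with $\{\ell\le d^{-1/2}\}$. Then $\gamma(A^c)\le m/M+O(d^{-1/2})=o(1)$.

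For $\varphi\in V$ with $\|\varphi\|\le1$, let $w$ be the density of $\mathbf 1_Af\varphi$ with respect to $\gamma$. Put $q=\log M$, which exceeds $2$ for large $d$, and let $q'$ be its conjugate exponent. From $\|w\|_1\le1$ and $\|w\|_\infty\le M$ we get
$$\|w\|_2^2\le M,\qquad\|w\|_{q'}\le M^{1/q}=e .$$

**Step 3: The low-degree part.** Hölder's inequality gives $|\langle w,L_s\rangle|\le e\|\mathbf 1_AL_s\|_q$ for all such $\varphi$ at once. By Jensen's inequality and hypercontractivity in $s$,
$$\mathbb E_s\|\mathbf 1_AL_s\|_q\le\Big(\int_A\mathbb E_s|L_s|^q\,d\gamma\Big)^{1/q}\le q^{k/2}d^{-1/4}=o(1).$$

**Step 4: The high-degree part.** Let $w_j$ be the Hermite component of $w$ of degree $j$. Gaussian hypercontractivity gives $\|w_j\|_2^2=\langle w,w_j\rangle\le e\,q^{j/2}\|w_j\|_2$, so $\|w_j\|_2^2\le e^2q^j$. Apply Cauchy–Schwarz in $j$, then Bessel's inequality with (6), and then (7):
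$$\begin{aligned}
\mathbb E_s\langle w,D_s\rangle^2=\sum_{|I|>k}\langle w,a_I\rangle^2&\le\sum_{j>k}\|w_j\|_2^2\,\max_{|I|>k}\mathbb P(O_j=I)\\
&\le\sum_{k<j<2J}O\big(q^jd^{-(j+k+1)/2}\big)+O(Md^{-J})\\
&=O\big((\log d/d)^{k+1}\big).
\end{aligned}$$
By Lemma A.1(c), $\mathbb E_s\sup_\varphi\langle w,D_s\rangle^2=O\big(m(\log d/d)^{k+1}\big)=o(1)$. Together with Step 3, this proves (5). ∎

## D Proof of Theorem 3.6

Put $N=\lceil(m/(\eta\varepsilon))^4\rceil$. Say that $x$ *has a packing* if there are points $x_1,\dots,x_N$ within distance $r$ of $x$ and Borel functions $b_i\ge0$ such that
$$\sum_ib_i\le1\qquad\text{and}\qquad S_{b_i}(x_i)\ge3/4\ \text{ for all } i.$$

### D.1 Packings Exist

Let $\theta=c_0dr/(2\sigma)$. For $C$ large, $\theta\ge32\sqrt d$ and $e^{-\theta^2/(8d)}\le1/(80N)$.

**General schemes.** Translate the cube to $Q=[0,L]^d$, where $L\ge800\sigma/c_0$. Draw $X$ uniformly from $Q$, then $Y\sim\nu_X$, and independent uniform signs $s$. Put $\tilde x=X+rs$.

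Apply Lemma A.3 with $\Omega=Y$ and $Z=X-Y$. Since $Z+rs=\tilde x-Y$, the vector $B=2U-\mathbf 1\in[-1,1]^d$ is a function of $(\tilde x,Y,W)$. It satisfies $\mathbb P(\langle s,B\rangle<\theta)\le0.02$.

Given $\tilde x$, the signs are independent, and $s_j$ is uniform whenever $\tilde x_j\in[r,L-r]$. The expected number of other indices is $2dr/L\le\theta/200$. By Markov's inequality, with probability at least $0.79$ the point $\tilde x$ satisfies both of the following:

- there are at most $\theta/2$ of these other indices;
- $\mathbb P(\langle s,B\rangle<\theta\mid\tilde x)\le0.1$.

Fix such an $\tilde x$. Draw $s^1,\dots,s^{2N}$ independently from the conditional law of $s$, and set $x_i=\tilde x-rs^i\in Q$. With $B=B(\tilde x,y,W)$, define
$$b_i(y)=\mathbb P_W\big(\langle s^i,B\rangle\ge\theta>\langle s^l,B\rangle\ \text{ for all } l\ne i\big).$$
These events are disjoint, so $\sum_ib_i\le1$.

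Given $(\tilde x,s)$, the law of $Y$ is $\nu_{\tilde x-rs}$. So when $y\sim\nu_{x_i}$, the first inequality in the definition of $b_i$ fails with probability at most $0.1$. For $l\ne i$, the vector $s^l$ is independent of $B$, and its non-uniform signs contribute at most $\theta/2$ to $\langle s^l,B\rangle$. Hoeffding's inequality gives $\mathbb P(\langle s^l,B\rangle\ge\theta)\le e^{-\theta^2/(8d)}$. Hence
$$\mathbb E\big[1-S_{b_i}(x_i)\big]\le0.1+\frac{2N}{80N}=\frac18 .$$
For some draw, the average over $i$ is at most $1/8$. At least $N$ indices then have $S_{b_i}(x_i)\ge3/4$.

Finally, reflect each coordinate of $\tilde x$ lying outside $[0,L]$ in the nearer endpoint, and call the result $x$. This does not increase its distance to any point of $Q$, so $x$ has a packing. A symmetric step of size $r$ followed by reflection preserves the uniform law on $[0,L]$. Thus $x$ is uniform on $Q$, and at least a $0.79$ fraction of $Q$ has a packing.

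**Additive schemes.** For any $x$, put $Y=x+Z+rs$ and apply Lemma A.3 with $\Omega$ constant. Now $B$ is a function of $(Y,W)$. The same construction, with uniform $s^i$ and $x_i=x+rs^i$, gives a packing at $x$.

### D.2 A Packing Defeats Every Certifier

Let $\bar f=\eta/2+(1-\eta)f$. For $\xi\in\mathbb R^N$, define
$$f_\xi=\bar f\cdot\Big(1+\sum_l\xi_lb_l\Big).$$
Let $\omega^2=\eta^2/(8\log(8N/\varepsilon))$. Under $P_i$, draw $\xi\sim N(\mu_i,\omega^2I)$, where $\mu_0=0$ and $\mu_i=-(1-\eta/2)e_i$ for $1\le i\le N$. In each case, $\|\xi-\mu_i\|_\infty\le\eta/2$ except with probability $\varepsilon/4$.

On this event every $\xi_l$ lies in $[-1,\eta/2]$, so $f_\xi$ is a classifier. For $i=0$, it is uniformly within $\eta$ of $f$. For $i\ge1$, it is fragile, because
$$S_{f_\xi}(x_i)\le1+\frac\eta2-\frac34\Big(1-\frac\eta2\Big)\le\frac{15}{32}.$$
Extend the certifier arbitrarily to answers that no classifier produces. For every $i\ge1$,
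$$\mathrm{Spec}+\mathrm{Sens}\le1+\frac\varepsilon2+P_0(\text{certify})-P_i(\text{certify}). \tag{8}$$

Fix the certifier's internal randomness. Each statistic reveals an affine function of $\xi$. By Gram–Schmidt, we may assume that the certifier observes $\langle u_n,\xi\rangle$ for at most $m$ adaptively chosen orthonormal vectors $u_n$. Under $P_i$, given the past, the next observation has law $N(\langle u_n,\mu_i\rangle,\omega^2)$. The chain rule for the laws of the observations gives
$$\sum_{i=1}^N\mathrm{KL}(P_0\,\|\,P_i)=\frac1{2\omega^2}\sum_n\mathbb E_0\sum_{i=1}^N\langle u_n,\mu_i\rangle^2\le\frac m{2\omega^2}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most
$$\sqrt{\frac m{4N\omega^2}}=\sqrt{\frac{2m\log(8N/\varepsilon)}{N\eta^2}}\le\frac\varepsilon2 .$$
The last step uses $a^2\ge8\log(16a^5)$ for $a=m/(\eta\varepsilon)\ge16$. Averaging over the internal randomness, and then averaging (8) over $i$, completes the proof. ∎

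## E Proofs for the Matching Guarantees

For the two propositions, take $\tau=1$ and $x=0$. Then $S_f(\delta)=\int f\Lambda_\delta\,d\gamma$, where $\Lambda_\delta(z)=\exp(\langle\delta,z\rangle-\|\delta\|_2^2/2)$.

**Proof of Proposition 4.1.** Equality of the derivatives says that $f-g$ is orthogonal to all polynomials of degree at most $k$. The Hermite component of $\Lambda_\delta$ of degree $j$ has squared norm $\|\delta\|_2^{2j}/j!$. For $j>k$ and $\|\delta\|_2^2\le(k+1)/64$, this is at most $(e/64)^j$. Since $\|f-g\|_2\le1$,
$$|S_f(\delta)-S_g(\delta)|^2\le\sum_{j>k}(e/64)^j\le16^{-(k+1)}.\qquad∎$$

**Proof of Proposition 4.2.** Draw $z_1,\dots,z_m\sim\gamma$ and put $M=5e^{R^2}$. Estimate $S_f(\delta)$ by the average of $f(z_i)\min\{\Lambda_\delta(z_i),M\}$. The bias is at most $\mathbb E\Lambda_\delta^2/(4M)\le0.05$.

Write $\min\{\Lambda_\delta,M\}=\int_0^M\mathbf 1\{\Lambda_\delta>a\}\,da$. The sets $\{\Lambda_\delta>a\}$ are halfspaces or trivial. By symmetrization, contraction and the VC bound for halfspaces, the expected supremum over $\delta$ of the sampling error is $O(M\sqrt{d/m})$. For $C$ large, Markov's inequality makes this error at most $0.05$ with probability $0.99$. ∎

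**Proof of Corollary 3.2.** For the upper bound, apply Theorem 3.3 with $k+1$ in place of $k$, and use $\|rv\|_p=rd^{1/p}$ and $\log(1/\eta)>1$.

For the lower bound, take Gaussian noise with $\tau=\sigma/3$ and $f\equiv1-\eta$, and measure the derivatives of order at most $k$. Proposition 4.1 certifies $\ell_2$ radius $\tau\sqrt{k+1}/8$. By the Neyman–Pearson lemma, the score alone certifies $\ell_2$ radius $\tau\Phi^{-1}(1-\eta)\ge c\tau\sqrt{\log(1/\eta)}$. Take the larger radius and use $\|\delta\|_2\le d^{1/2-1/p}\|\delta\|_p$. ∎
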